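# PASSIVE AND SEQUENTIAL ALGORITHMS FOR INTEGRATION AND $L_q$ APPROXIMATION ON COMPACT CONVEX CLASSES CLOSED UNDER MAXIMA

Claude

*Autonomous unpublished manuscript*

***Summary.*** We compare the global (worst case) errors of deterministic passive and sequential algorithms using function values. The class of functions is assumed only to be convex, closed under pointwise maxima, and compact under pointwise convergence. For any positive integral which is continuous on the class, we show that $O(N\log N)$ nodes fixed in advance give the error of the best sequential $N$-step algorithm up to a factor $O(\log^3N)$. With $O_\delta(N^{1+\delta})$ fixed nodes the factor depends on $\delta>0$ only. The constants do not depend on the class, the domain, its dimension or the measure. The estimates remain true against $N$ nodes chosen individually for each function. Thus, up to logarithms, closedness under maxima can replace symmetry in Bakhvalov's theorem on the optimality of passive integration. For $L_q$ approximation, $1\le q\le\infty$, on such classes embedded continuously in $L_q$, sequential algorithms improve the order of convergence by at most $1-1/q$. This exponent is exact for every $q$.

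**1. Definitions. Preliminaries.** Let $T$ be a set. A nonempty class $K$ of real functions on $T$ will be called *admissible* if

* $K$ is convex;
* $x,y\in K$ implies $\max(x,y)\in K$;
* $K$ is compact in the topology of pointwise convergence.

An *integral* on $K$ is a linear functional $I$ on the span of $K$ which is nonnegative on nonnegative functions and whose restriction to $K$ is continuous. Classes closed under minima are covered by a change of sign.

Here are three families of examples, with $I(x)=\int x\,d\mu$ for a finite (completed) Borel measure $\mu\ge0$.

(a) Convex functions with $|x|\le1$ on a convex body $T\subset R^d$, where $\mu(\partial T)=0$.

(b) Functions with $|x|\le1$ on $[0,1]^d$, nondecreasing in each variable, where $\mu$ is absolutely continuous.

(c) Compact subsets of $C(T)$, $T$ compact, defined by lower bounds for $x(t)$ and by any family of inequalities $x(t)\le\int x\,d\pi+c$ with measures $\pi\ge0$. Subharmonic functions with a given bound and modulus of continuity are of this kind.

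In each case we may add constraints $x_-\le x\le x_+$ which leave the class nonempty. In particular, we may prescribe the values of $x$ on any subset of $T$.

For a finite set of nodes $S\subset T$, the uncertainty left after measuring $x$ on $S$ is

$$d(S,x)=\sup\{I(y)-I(y'):\ y,y'\in K,\ y=y'=x\text{ on }S\}.$$

A sequential $N$-step algorithm $A$ chooses each of its $N$ nodes as an arbitrary function of the values measured before. Let $S(A,x)$ be the resulting set. The optimal sequential and passive global errors are

$$e_s(N)=\inf_A\sup_{x\in K}d(S(A,x),x),\qquad e_p(N)=\inf_{|S|\le N}\sup_{x\in K}d(S,x).$$

The argument of $e_p$ need not be an integer. The letter $C$ denotes absolute constants, not always the same, and logarithms are natural.

The set $\{y\in K:y\le x\text{ on }S\}$ is compact and closed under maxima, so it has a greatest element $x^S$. We have $x^S\ge x$, with equality on $S$, and hence

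$$\sup_{x\in K}d(S,x)=\sup_{x\in K}I(x^S-x).\tag{1}$$

The global error of individually best approximation from above is

$$e_b(N)=\sup_{x\in K}\ \inf_{|S|\le N}I(x^S-x).$$

Here the nodes are chosen with full knowledge of $x$. Clearly

$$e_b(N)\le e_s(N)\le e_p(N).\tag{2}$$

Remark 1. For convex classes with a centre of symmetry, $e_p=e_s$ for every linear functional (Bakhvalov [2], see also [3]). Without symmetry sequential algorithms can be much better, see Novak [7, 8] and the survey [9]. Nevertheless, they give no better order for the integration of monotone functions (Kiefer [4], Papageorgiou [5]) or of convex functions on a cube (Katscher, Novak and Petras [6]). These results are obtained by estimating both errors for the particular class.

Our starting point is the paper of Sonnevend [1]. He pointed out the role of the greatest element for convex functions with prescribed values. In one variable he proved $e_p=e_s$ for certain standard data by finding a saddle point. For arbitrary data in one variable he noted that equality may fail, while $e_p\le4e_s$ [1, (19)]. For uniform approximation he found that sequential choices gain a factor of order $N$. We show that, up to logarithms, both factors, a constant for integration and $N$ for the uniform norm, are upper bounds which follow from the lattice property and the convexity of the class.

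For general convex classes and arbitrary linear measurements, Krieg, Novak and Ullrich [11] bound the gain by $27N$, with $2N-1$ passive measurements. For function values they obtain in [10] a bound of main order $N^{3/2}$ in the uniform norm, and raise the question of function values in other problems. Their results also cover randomized algorithms, which we do not consider.

An *upper formula* with nodes in $S$ is an expression

$$Q(x)=\nu x+c=\sum_{s\in S}\nu(s)x(s)+c,\qquad\nu\ge0,$$

such that $Q\ge I$ on $K$. We need the following form of the usual duality for optimal affine methods, compare [17].

Proposition 1. *(i) $I(x^S)$ is the infimum of $Q(x)$ over the upper formulas with nodes in $S$.*

*(ii) Suppose that a family of upper formulas contains, for every $x\in K$, a member with $Q(x)-I(x)<\varepsilon$. Then some finite convex combination $\bar Q$ of its members satisfies $\bar Q-I<\varepsilon$ on all of $K$.*

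Proof. (i) We always have $I(x^S)\le Q(x^S)=Q(x)$. Conversely, the set

$$\{(v,r')\in R^S\times R:\ y|_S\le v\text{ and }r'\le I(y)\text{ for some }y\in K\}$$

is closed and convex, and does not contain $(x|_S,r)$ if $r>I(x^S)$. Strict separation gives $br'-\nu v\le c<br-\nu x$ on this set. Its unbounded directions force $b\ge0$ and $\nu\ge0$. Since it contains $(x|_S,I(x))$, we have $b>0$. Dividing by $b$ gives an upper formula with $Q(x)<r$.

(ii) By compactness, finitely many members $Q_1,\dots,Q_m$ suffice. The compact convex set $\{(Q_i(x)-I(x))_i:x\in K\}$ does not meet $[\varepsilon,\infty)^m$. The normalized coefficients of a strictly separating functional give the required combination, q. e. d.

**2. Almost Optimal Passive Algorithms of Integration.** The main result reverses the inequalities (2).

Theorem 1. *Let $K$ be admissible and let $I$ be an integral on $K$. For all integers $N\ge2$ and all real $a$ with $2\le a\le N$,*

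$$e_p(CaN\log N)\le C\Big(\frac{\log N}{\log a}\Big)^3e_b(N).\tag{3}$$

*Moreover,*

$$e_p(CN^2)\le4e_b(N).\tag{4}$$

Proof. Proposition 1 yields a random $N$-point formula which is good on average for every $x$. We have to remove the randomness. The lattice property attaches a Markov chain to this formula. We divide the states of the chain into cells, and use in each cell only the local parts of a few realizations of the formula.

*Step 1. The Markov chain.* Fix $\varepsilon>e_b(N)$. By Proposition 1 there are upper formulas $Q_\omega(x)=\nu_\omega x+c_\omega$, indexed by a finite probability space with no atom of zero mass, such that

$$|S_\omega|\le N\ \text{ for }S_\omega:=\operatorname{supp}\nu_\omega,\qquad\mathbf EQ_\omega-I\le\varepsilon\ \text{ on }K.\tag{5}$$

Put $\nu=\mathbf E\nu_\omega$, $\bar c=\mathbf Ec_\omega$ and $X=\operatorname{supp}\nu$. Then

$$I(y)-I(x)\le\nu(y-x)+\varepsilon\qquad(x,y\in K).\tag{6}$$

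If $X$ is empty, (6) shows that error $\varepsilon$ needs no nodes. We therefore exclude this case whenever (5) is used. Functions on $X$ are written as columns and weights as rows. Inequalities between vectors or matrices are meant entrywise.

Lemma 1. *If (5) holds, there are affine maps $U_\omega v=P_\omega v+p_\omega$ of $R^X$, where $P_\omega\ge0$ has zero columns outside $S_\omega$, such that, with $P=\mathbf EP_\omega$ and $p=\mathbf Ep_\omega$,*

$$U_\omega x\ge x\ \text{ on }X\quad(x\in K),\qquad\nu P=\nu,\qquad\nu p=\varepsilon.\tag{7}$$

To prove this, let $\varphi(v)$ be the greatest element of $K|_X$ below $v$, for $v\in K|_X+R_+^X$. Each coordinate of $\varphi$ is concave, because $K$ is convex. From $\mathbf EQ_\omega-\varepsilon\le I\le Q_\omega$ and $\varphi(v)\le v$ we get

$$\sum_{t\in X}\nu(t)\varphi(v)(t)\le\nu_\omega v+c_\omega-\bar c+\varepsilon.$$

We use the sum rule for conjugate functions [13, Theorem 16.4] in the following form: an affine majorant of a finite sum of real concave functions on a convex subset of $R^X$ is a sum of affine majorants of the summands. It gives an affine map $U_\omega\ge\varphi$ with

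$$\nu P_\omega=\nu_\omega,\qquad\nu p_\omega=c_\omega-\bar c+\varepsilon.$$

Since $\varphi$ is bounded and its domain is unbounded in every positive coordinate direction, $P_\omega\ge0$. The identity $\nu P_\omega=\nu_\omega$ now shows that the columns outside $S_\omega$ vanish. Finally $\varphi(x)=x$ on $K|_X$. This proves Lemma 1.

*Step 2. Reduction to $CN^2$ states.*

Lemma 2. *If (5) holds, one can select at most $CN$ of the formulas so that every $x\in K$ satisfies $Q_\omega(x)-I(x)\le4\varepsilon$ for some selected $\omega$.*

Let $\omega'$ be an independent copy of $\omega$ and put

$$f_x(\omega,\omega')=\nu_\omega U_{\omega'}x+c_\omega-I(x)\ \ge\ Q_\omega(x)-I(x)\ \ge\ 0.$$

By (5) and (7), the mean of $f_x$ is at most $2\varepsilon$. By Markov's inequality, the mean over $\omega$ is at most $3\varepsilon$ for all $\omega'$ in a set $\Omega_x$ of probability at least $1/3$. For $\omega'\in\Omega_x$ the set

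$$\{\omega:f_x(\omega,\omega')\le4\varepsilon\}\tag{8}$$

has probability at least $1/4$.

For fixed $\omega'$, the functions $f_x(\cdot,\omega')-4\varepsilon$, $x\in K$, lie in a linear space of dimension at most $N+2$. So the family of sets (8) has Vapnik–Chervonenkis dimension at most $N+2$. By the $\varepsilon$-net theorem [14], a sample of $CN$ independent values of $\omega$ meets, with probability at least $3/4$, all members of such a family which have probability at least $1/4$. By Fubini's theorem, some fixed sample does so for all $\omega'$ in a set of probability at least $3/4$. This set meets every $\Omega_x$, which proves Lemma 2.

Take all the nodes of the selected formulas. Proposition 1 (i) and (1) give (4) as $\varepsilon\downarrow e_b(N)$.

Next apply Proposition 1 (ii) to the selected formulas. It shows that for every $\varepsilon>5e_b(N)$ we can have (5) with

$$M:=|X|\le CN^2.$$

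We fix such an $\varepsilon$ and such formulas from now on, and take the maps of Lemma 1 for them. Multiplying the coordinate $t$ by $\nu(t)$, we may assume that $\nu=\mathbf 1$, the row of ones. Then $P$ is a nonnegative matrix with column sums one.

In the rest of the proof $\|\cdot\|$ is the $\ell_1$ norm on $X$ and $\mathbf 1_Y$ is the indicator row of $Y\subset X$. A number added to a vector is added to every coordinate. By (7), for $x,y\in K$ and $h=y-x$,

$$\|Px+p-x\|=\mathbf E\|U_\omega x-x\|=\varepsilon,\qquad\mathbf E\|P_\omega h-h\|\le2\varepsilon.\tag{9}$$

Put

$$\Lambda=\max(2,a^{1/4}),\qquad\ell=\frac{\log(4MN)}{\log\Lambda},\qquad\gamma=\frac1{20\ell},$$

so that $1\le\ell\le C\log N/\log a$. By (1) and (6), it is enough to find $S^*\subset X$ with $|S^*|\le C\Lambda^4N\log N$ such that

$$x,y\in K,\quad h=y-x\ge0,\quad h=0\text{ on }S^*\quad\Longrightarrow\quad\|h\|\le C\ell^3\varepsilon.\tag{10}$$

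*Step 3. Majorants from spaces of small dimension.* The resolvent

$$G=\gamma(\mathrm{Id}-(1-\gamma)P)^{-1}=\gamma\,\mathrm{Id}+(1-\gamma)GP\tag{11}$$

is nonnegative and has column sums one. With $g=\frac{1-\gamma}{\gamma}Gp$ we have

$$Gx+g-x=\tfrac{1-\gamma}{\gamma}G(Px+p-x)\ge0,\qquad\|Gx+g-x\|\le20\ell\varepsilon\qquad(x\in K).\tag{12}$$

Lemma 3. *Let $\emptyset\ne Y\subset X$ and $\Phi:X\to[0,1]$ satisfy*

$$\sum_z\min(G(z,t),\Phi(z))\ge\tfrac18\qquad\text{for all }t\in Y.$$

*Then there is a linear space $V\subset R^X$, $\dim V\le C\Lambda^2\ell\|\Phi\|$, such that every $x\in K$ has a majorant $u\in V$ with*

$$\mathbf 1_YP(u-x)\le C\ell^2\varepsilon.$$

For the proof note first that $\|\Phi\|\ge1/8$. Put $r=\mathbf 1_YP$ and

$$G'(z,s)=(1-\gamma)\sum_{t\in Y}\min(G(z,t),\Phi(z))\,P(t,s).$$

By (11) and the assumption,

$$0\le G'\le G,\qquad G'(z,s)\le\Phi(z)r(s),\qquad\mathbf 1G'\ge r/9.$$

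Let $G''=(1-\eta)(G-G')$, where $\eta\in(0,1)$ is so small that all coordinates of $\eta(G-G')x$, $x\in K$, have modulus at most $\varepsilon/M$. Put $g'=g+\varepsilon/M$. By (12),

$$\sigma:=G'x+G''x+g'-x\ge0,\qquad\|\sigma\|\le\varepsilon':=22\ell\varepsilon.$$

The column sums of $G''$ are less than one, so $W=(\mathrm{Id}-G'')^{-1}$ exists and is nonnegative. Let $\Gamma=G'W$. From $\mathbf 1G'\le\mathbf 1(\mathrm{Id}-G'')$ we obtain successively

$$\mathbf 1\Gamma\le\mathbf 1,\qquad rW\le9\cdot\mathbf 1,\qquad\Gamma(z,s)\le9\Phi(z).\tag{13}$$

The vector $v=(\mathrm{Id}-G'')x$ satisfies

$$x=Wv,\qquad v=\Gamma v+g'-\sigma.\tag{14}$$

Put $\Psi=9\Phi+1/M$, so that $1/M\le\Psi\le10$, and introduce the Euclidean norm $|v|_\Psi^2=\sum_zv(z)^2/\Psi(z)$. By (13), the squared Hilbert–Schmidt norm of $\Gamma$ in this space is

$$\sum_{s,z}\Gamma(z,s)^2\frac{\Psi(s)}{\Psi(z)}\le\sum_s\Psi(s)\le17\|\Phi\|.$$

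The singular value decomposition therefore gives $\Gamma=B+D$, where $\operatorname{rank}B\le17\Lambda^2\|\Phi\|$ and $D$ has operator norm at most $1/\Lambda$. By (14), $v=v_0+v_1$ with

$$v_0=(\mathrm{Id}-D)^{-1}(Bv+g'),\qquad v_1=-(\mathrm{Id}-D)^{-1}\sigma,\qquad|v_1|_\Psi\le2\sqrt M\,\varepsilon'.$$

Let $k=\lceil2\ell\rceil$. Then $\Lambda^k\ge16M^2$, so all coordinates of $D^kv_1$ have modulus at most $\varepsilon'/M$. Hence

$$v':=v+\sum_{i=0}^{k-1}\Gamma^i\sigma-D^kv_1+\varepsilon'/M$$

satisfies $v'\ge v$ and $\|v'-v\|\le(k+2)\varepsilon'$. Iterating (14) and using $\Gamma^k-D^k=\sum_{i<k}\Gamma^iBD^{k-1-i}$, we find

$$v'=\Gamma^kv_0+\sum_{i<k}\Gamma^iBD^{k-1-i}v_1+\sum_{i<k}\Gamma^ig'+\varepsilon'/M.$$

Thus $v'$ lies in a linear space, independent of $x$, of dimension at most $(k+1)\operatorname{rank}B+3$. Let $V$ be its image under $W$, and let $u=Wv'$. Then $u\ge x$, and $r(u-x)\le9(k+2)\varepsilon'$ by (13). This proves Lemma 3.

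*Step 4. The cells.* We use exponential clocks, a device known from randomized rounding [15], and an entropy estimate of the kind used for random walks in [16]. Let $\xi_z$, $z\in X$, be independent exponential variables of mean one. Let $Z(t)$ be the point $z$ minimizing $\xi_z/G(z,t)$, with $\xi_z/0=\infty$, and put

$$A_z=\{t:Z(t)=z\},\qquad A_z^*=\{s:\xi_z\le9\Lambda G(z,s)\}.$$

The sets $A_z$ form a partition of $X$. Below, $\Pr$ refers to the variables $\xi_z$, while $\mathbf E$ still refers to $\omega$.

Lemma 4. *For every $s_0\in X$,*

$$\sum_{s,t}G(s,s_0)\,P(t,s)\,\Pr\{s\notin A^*_{Z(t)}\}\le\tfrac18.$$

Indeed, let $P(t,s)>0$, $\pi=G(\cdot,t)$ and $\rho=G(\cdot,s)$. The point $Z=Z(t)$ has distribution $\pi$, and the minimum $\tau=\xi_Z/\pi(Z)$ is exponential of mean one. If $s\notin A_Z^*$, then $\tau>3$ or $\pi(Z)>3\Lambda\rho(Z)$. In the relative entropy

$$\mathrm{KL}(\pi,\rho)=\sum_z\Big(\pi(z)\log\frac{\pi(z)}{\rho(z)}-\pi(z)+\rho(z)\Big)$$

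all terms are nonnegative, and those with $\pi(z)>3\Lambda\rho(z)$ are at least $\pi(z)\log\Lambda$. Therefore

$$\Pr\{s\notin A^*_{Z(t)}\}\le e^{-3}+\mathrm{KL}(\pi,\rho)/\log\Lambda.$$

Let $H(s)\le\log M$ be the entropy of $G(\cdot,s)$, and let $\kappa(s)=\sum_tP(t,s)\,\mathrm{KL}(G(\cdot,t),G(\cdot,s))$. By (11), $G(\cdot,s)$ is a mixture of a point mass and of the columns $G(\cdot,t)$, the latter with weights $(1-\gamma)P(t,s)$. The entropy of a mixture is the mean entropy of its components plus their mean relative entropy with respect to the mixture. Hence, as rows,

$$(1-\gamma)\kappa\le H(\mathrm{Id}-(1-\gamma)P).$$

Multiplying by $G$ gives $\kappa G\le\frac{\gamma}{1-\gamma}H\le\frac1{19}\log\Lambda$. Since $e^{-3}+1/19<1/8$, Lemma 4 follows.

The *cost* of $z$ is $w_z=\mathbf E|S_\omega\cap A_z^*|\le N$. Since $\Pr\{s\in A_z^*\}\le9\Lambda G(z,s)$, the mean of $\sum_zw_z$ is at most $9\Lambda N$. For $j\ge0$ put $m_j=\Lambda^j/4$ and $\Phi_j(z)=\Pr\{w_z\ge m_j\}$. Summing a geometric series, we get

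$$\sum_jm_j\|\Phi_j\|\le18\Lambda N.\tag{15}$$

The *level* $j(t)$ of a point $t$ is the largest $j\ge0$ with $\Pr\{w_{Z(t)}\ge m_j\}\ge1/8$, or $-1$ if there is no such $j$. Let $Y_j$ be the set of points of level $j$. These sets are not random. At most $2\ell$ of those with $j\ge0$ are nonempty, because this requires $m_j\le N$. Empty levels are omitted from now on. Since

$$\Pr\{Z(t)=z,\ w_z\ge m_j\}\le\min(G(z,t),\Phi_j(z)),$$

Lemma 3 applies to $Y_j$ and $\Phi_j$ for $j\ge0$. Call the resulting space $V_j$.

Define the random row

$$\theta(s)=\sum_tP(t,s)\,\big[\,s\in A^*_{Z(t)}\text{ and }w_{Z(t)}<m_{j(t)+1}\,\big],$$

where the bracket is $1$ if the condition holds and $0$ otherwise. The coordinates of $\theta$ and of $\theta G$ lie in $[0,1]$. By Lemma 4 and the definition of the levels, each coordinate of $\theta G$ has mean at least $3/4$.

Repeat the construction independently $J=\lceil8\log(4M)\rceil$ times, and let $\bar\theta$ be the average of the $J$ rows. By Hoeffding's inequality, $\bar\theta G\ge\frac12\mathbf 1$ fails with probability at most $Me^{-J/8}\le1/4$. The sum of all costs exceeds $18J\Lambda N$ with probability at most $1/2$. Fix an outcome for which neither event occurs.

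A *cell* $\alpha$ is a point $z$ together with the number of a repetition. It carries sets $A_\alpha$, $A_\alpha^*$ and a cost $w_\alpha$. Every point of $X$ lies in $A_\alpha$ for exactly $J$ cells, and

$$\bar\theta G\ge\tfrac12\mathbf 1,\qquad\sum_\alpha w_\alpha\le18J\Lambda N.\tag{16}$$

For $j\ge-1$ put $A_{\alpha j}=A_\alpha\cap Y_j$ if $w_\alpha<m_{j+1}$, and $A_{\alpha j}=\emptyset$ otherwise. Let $\chi_\alpha$ denote multiplication by the indicator of $A_\alpha^*$. If $x,y\in K$ and $h=y-x\ge0$, then (12) and (16) give

$$\tfrac12\|h\|-40\ell\varepsilon\le\bar\theta h=\frac1J\sum_{j\ge-1}\sum_\alpha\mathbf E\,\mathbf 1_{A_{\alpha j}}P_\omega\chi_\alpha h.\tag{17}$$

Call a pair $(\alpha,\omega)$ *cheap* if $|S_\omega\cap A_\alpha^*|\le4w_\alpha$. For each $\alpha$ this fails with probability at most $1/4$. By (9), the pairs which are not cheap contribute to the right side of (17) at most

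$$\frac1J\sum_\alpha\Big(\tfrac14\mathbf 1_{A_\alpha}h+\mathbf E\,\mathbf 1_{A_\alpha}|P_\omega h-h|\Big)\le\tfrac14\|h\|+2\varepsilon.\tag{18}$$

Cheap pairs contribute nothing at level $-1$, since there $4w_\alpha<1$ and so $S_\omega\cap A_\alpha^*=\emptyset$.

*Step 5. The choice of the nodes.* We now allow each cell its own distribution of $\omega$. Let $\lambda=(\lambda_{\alpha\omega})$ be nonnegative, with $\sum_\omega\lambda_{\alpha\omega}=1$ for every $\alpha$. For $j\ge0$ put

$$F_j^\lambda(u)=\frac1J\sum_{(\alpha,\omega)\text{ cheap}}\lambda_{\alpha\omega}\mathbf 1_{A_{\alpha j}}P_\omega\chi_\alpha u,\qquad\tilde F_j^\lambda(u)=\frac1J\sum_{\alpha,\omega}\lambda_{\alpha\omega}\mathbf 1_{A_{\alpha j}}U_\omega u.$$

The first functional is linear and positive, the second is affine. Write $F_j$ and $\tilde F_j$ for the case when every cell has the original distribution of $\omega$. Then (17) and (18) say that

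$$\tfrac14\|h\|\le\sum_{j\ge0}F_j(h)+42\ell\varepsilon.\tag{19}$$

Consider the nonempty polytope of those $\lambda$ for which

$$F_j^\lambda=F_j\quad\text{and}\quad\tilde F_j^\lambda=\tilde F_j\qquad\text{on }V_j,\quad j\ge0.\tag{20}$$

Level $j$ imposes $n_j=2\dim V_j+1\le C\Lambda^2\ell\|\Phi_j\|$ linear equations on $\lambda$, and they involve only cells with $w_\alpha<m_{j+1}$. As in the Carathéodory–Tchakaloff construction of positive cubature formulas, take a vertex $\lambda$ of the polytope. Let $S^*$ be the union of the sets $S_\omega\cap A_\alpha^*$ over the cheap pairs with $\lambda_{\alpha\omega}>0$.

We first count the nodes. Let $k_\alpha+1$ be the number of positive $\lambda_{\alpha\omega}$ in the cell $\alpha$. For every integer $i\ge0$,

$$\sum_{\alpha:\,w_\alpha\ge m_i}k_\alpha\le\sum_{j\ge i}n_j.$$

Indeed, the left side is the dimension of the space of perturbations of the positive entries in these cells which keep the sum in each cell. Such perturbations do not affect the equations of levels $j<i$. If the inequality failed, a nonzero perturbation would preserve all the equations, and $\lambda$ would not be a vertex.

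Cells with $w_\alpha<m_0$ give no nodes. For the others, $w_\alpha\le\Lambda\sum_{i:\,m_i\le w_\alpha}m_i$. So, by (15) and (16),

$$|S^*|\le4\sum_{w_\alpha\ge m_0}(k_\alpha+1)w_\alpha\le72J\Lambda N+8\Lambda\sum_jm_jn_j\le C\Lambda^4N\log N.$$

It remains to check (10). Fix $j\ge0$, and let $\varepsilon''=C\ell^2\varepsilon$ be the bound of Lemma 3. Let $u,u'\in V_j$ be the majorants of $x$ and $y$ given by that lemma. Then

$$F_j(u-x)\le\mathbf 1_{Y_j}P(u-x)\le\varepsilon''.$$

By (7) we have $0\le P_\omega(u'-y)\le U_\omega u'-y$. Together with the second equation in (20) and with (9), this gives

$$F_j^\lambda(u'-y)\le\tilde F_j^\lambda(u')-\frac1J\sum_\alpha\mathbf 1_{A_{\alpha j}}y=\frac1J\sum_\alpha\mathbf 1_{A_{\alpha j}}(Pu'+p-y)\le\mathbf 1_{Y_j}(Pu'+p-y)\le\varepsilon''+\varepsilon.$$

If $h=y-x$ vanishes on $S^*$, then $F_j^\lambda(h)=0$. Now use $h\le(u'-u)+(u-x)$, the first equation in (20), and $u'-u\le(u'-y)+h$:

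$$F_j(h)\le F_j(u'-u)+\varepsilon''=F_j^\lambda(u'-u)+\varepsilon''\le2\varepsilon''+\varepsilon.$$

There are at most $2\ell$ levels, so (19) yields (10). Letting $\varepsilon\downarrow5e_b(N)$, we obtain (3), q. e. d.

Corollary 1. *For every admissible class, every integral on it, $N\ge2$ and $0<\delta\le1$,*

$$e_p(CN\log N)\le C\log^3N\cdot e_s(N),\qquad e_p(C\delta^{-1}N^{1+\delta})\le C\delta^{-3}e_s(N).\tag{21}$$

*In particular, if $e_s(N)$, or only $e_b(N)$, is $O(N^{-\beta})$ for some $\beta>0$, then $e_p(N)=O(N^{-\beta}\log^{\beta+3}N)$.*

To see this take $a=2$ and $a=\max(2,N^{\delta/2})$ in (3), and use (2). By Proposition 1, any error larger than $e_p(n)$ is achieved by a single upper formula with at most $n$ nodes. So the passive algorithms here can be taken to be cubature formulas with nonnegative weights and a constant term.

Corollary 2. *Let $T\subset R^d$ be a convex body and let $\mu$ be a finite Borel measure on $T$ with $\mu(\partial T)=0$. Let $K$ consist of all convex functions with prescribed values on a subset of $T$, and suppose that $K$ is nonempty and uniformly bounded. Then (21) holds for integration with respect to $\mu$, with constants independent of $d$, $T$, $\mu$ and the prescribed values.*

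This follows from example (a). It is a counterpart of [1, (19)] in all dimensions, and it requires no knowledge of either error.

Remark 2. Neither convexity nor closedness under maxima can be omitted from Theorem 1. For the nonconvex class of nondecreasing functions $[0,1]\to\{0,1\}$, bisection gives $e_s(N)\le2^{-N}$, while $e_p(N)\ge1/(N+1)$.

The second example is in the spirit of Novak's [7, 8]. Let $T$ consist of the vertices of a full binary tree of depth $n$, a copy $t'$ of each leaf $t$, and a set $T_0$ of $2^n$ further points. Let $I$ be the mean over $T_0$. Let $K$ consist of the functions $x:T\to[0,1]$ such that $x=1$ at the root, the value at each inner vertex is the sum of the values at its two children, and $|x(t')-I(x)|\le x(t)$ for each leaf. This class is compact and convex.

In $n$ steps one finds a leaf with $x(t)\le2^{-n}$. Measuring $x(t')$ then gives $e_s(n+1)\le2^{1-n}$. On the other hand, let $|S|\le N\le2^{n-1}$. Choose $N$ leaves, including all those with $t'\in S$. Let $x$ and $y$ both equal $1/N$ on these leaves and $0$ on the others. Let $x$ vanish outside the tree. Let $y$ vanish on $S\cap T_0$ and have $I(y)=1/(2N)$, with $y(t')=0$ for the chosen leaves and $y(t')=I(y)$ for the others. Then $x,y\in K$ agree on $S$, so $e_p(N)\ge1/(2N)$. For large $n$ this contradicts both inequalities (21).

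**3. The Gain of Sequential Methods of Approximation.** Let $\|\cdot\|_q$ be the norm of $L_q(T,\mu)$ for $1\le q<\infty$, and the supremum norm on $T$ for $q=\infty$. Define $e_s^{(q)}$ and $e_p^{(q)}$ as in Section 1, with $\|y-y'\|_q$ in place of $I(y)-I(y')$. Define $e_b^{(q)}$ with $\|x^S-x\|_q$ in place of $I(x^S-x)$. The inequalities (2) remain true.

Theorem 2. *Let $1\le q\le\infty$. Let $K$ be an admissible class whose embedding in $L_q$ is continuous for the topology of pointwise convergence on $K$. For $N\ge2$ and $2\le a\le N$,*

$$e_p^{(q)}(CaN\log N)\le CN^{1-1/q}\Big(\frac{\log N}{\log a}\Big)^3e_b^{(q)}(N).\tag{22}$$

*For no $q$ can the exponent $1-1/q$ be decreased, even with $e_s^{(q)}$ in place of $e_b^{(q)}$.*

Proof. We reduce the problem to Theorem 1 by finding one integral which detects every large nonnegative difference of elements of $K$. Put $n=4N$ and $m=n^{1-1/q}$.

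Lemma 5. *Let $\Delta>8m\,e_b^{(q)}(N)$ and*

$$\mathcal H=\{h=y-x:\ x,y\in K,\ h\ge0,\ \|h\|_q=\Delta\}.$$

*There is a positive functional $I$ on $L_q$, of norm at most one, with $I\ge\Delta/(2m)$ on $\mathcal H$.*

We may assume $\mathcal H\ne\emptyset$. It suffices to show that the convex hull of $\mathcal H$ misses the open ball of radius $\Delta/(2m)$ about zero. We can then separate the two sets by a functional of norm one and replace that functional by its modulus.

Suppose, on the contrary, that a random element of $\mathcal H$ with finitely many values has mean $\bar h$ with $\|\bar h\|_q<\Delta/(2m)$. Take independent copies $h_i=y_i-x_i$, $i=1,\dots,n$, and put

$$h_i'=\Big(h_i-\sum_{j\ne i}h_j\Big)_+.$$

These functions have disjoint supports. For finite $q$,

$$\mathbf E\|\min(h_i,n\bar h)\|_q^q\le\mathbf E\int h_i\,(n\bar h)^{q-1}d\mu=n^{q-1}\|\bar h\|_q^q.$$

Hence $\mathbf E\|\min(h_i,n\bar h)\|_q\le m\|\bar h\|_q$, and this is obvious for $q=\infty$. Jensen's inequality, applied for fixed $h_i$, now gives

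$$\mathbf E\|h_i'\|_q\ge\mathbf E\|(h_i-n\bar h)_+\|_q\ge\Delta-m\|\bar h\|_q\ge\Delta/2.$$

Fix an outcome with $\sum_i\|h_i'\|_q\ge n\Delta/2$. The class $K$ contains the functions

$$x=\frac1n\sum_j\Big(x_j+\frac{h_j}2\Big),\qquad z_i=\frac1n\Big(h_i+\sum_jx_j\Big),$$

and $(z_i-x)_+=h_i'/(2n)$.

Let $|S|\le N$. All but at most $N$ of the $h_i'$ vanish on $S$. For these indices $z_i\le x$ on $S$, and so $z_i\le x^S$ everywhere. Summing over these indices only, and using disjointness and Hölder's inequality, we get

$$\|x^S-x\|_q\ge\frac1{2n}\Big\|\sum h_i'\Big\|_q\ge\frac1{2nm}\sum\|h_i'\|_q\ge\frac{n\Delta/2-N\Delta}{2nm}=\frac{\Delta}{8m}.$$

Since $x$ does not depend on $S$, this contradicts the choice of $\Delta$. Lemma 5 is proved.

Let $\rho=C(\log N/\log a)^3$ be the factor in (3). Take $\varepsilon>e_b^{(q)}(N)$ and $\Delta=(8+2\rho)m\varepsilon$. The functional $I$ of Lemma 5 is an integral on $K$ for which $e_b(N)<\varepsilon$, and $I\ge(4+\rho)\varepsilon$ on $\mathcal H$. By Theorem 1 there is a set $S$ with $|S|\le CaN\log N$ and $I(x^S-x)<(4+\rho)\varepsilon$ for all $x\in K$.

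If $\|x^S-x\|_q\ge\Delta$, then by the convexity of $K$ some multiple $\vartheta(x^S-x)$, $0<\vartheta\le1$, belongs to $\mathcal H$, which is impossible. Thus $\|x^S-x\|_q<\Delta$ on $K$. Functions which agree on $S$ have the same greatest element $x^S$, so their distance is at most $2\Delta$. This proves (22).

For the last assertion let $K$ be the class of convex functions on $[0,1]$ with $|x|\le1$ and Lipschitz constant at most one, with Lebesgue measure. The two estimates needed are known, see [12] for the first and [1, 18] for the second; we recall the arguments.

Any $N$ nodes miss an open subinterval of length $l=1/(N+1)$, with midpoint $t_0$, say. They do not distinguish $|t-t_0|$ from $\max(|t-t_0|,l/2)$. Hence $e_p^{(q)}(N)\ge C^{-1}N^{-1-1/q}$.

On the other hand, let $0<\eta<1$, and bisect a dyadic interval as long as the value at its midpoint lies more than $\eta$ below the chord. On such an interval, of length $l$, the slope increases by more than $4\eta/l$. So at most $\min(1/l,\,l/(2\eta))$ intervals of length $l$ are bisected, and at most $C\eta^{-1/2}$ in all. On the final intervals $x$ is within $2\eta$ of the chord. Hence $e_s^{(q)}(N)\le CN^{-2}$. Taking $a=2$, we see that (22) fails with any smaller exponent, q. e. d.

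Remark 3. The proof of Theorem 1 establishes the existence of the nodes; we make no claim about the work needed to compute them. We do not know whether the logarithms are necessary, that is, whether $e_p(CN)\le Ce_s(N)$ holds for every admissible class and every integral on it.
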